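# Distributed Preference Optimization with Heterogeneous Users: A Threshold at √d Comparisons per Client

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated and decentralized Direct Preference Optimization (DPO) minimize a loss pooled over clients. When clients disagree, the minimizer need not be the policy that is best on average, however much data is available. We determine how much local data is needed to find that policy. Each of $N$ clients holds $n$ offline comparisons generated by its own Bradley–Terry reward in $\mathbb R^d$. The rewards follow an arbitrary bounded distribution with variance $\kappa^2$, and the features follow any well-conditioned sub-Gaussian distribution. If $n\ge C\sqrt d\log^7(eN)$, one round of averaging recovers the average reward with squared error $O(d/(nN)+\kappa^2/N)$, which is minimax optimal. If $n\le d^{1/2-\eta}$, every procedure with polynomially many clients has constant worst-case error, even with access to all raw data. The upper bound rests on a statistical result of independent interest: the coefficients of a $d$-dimensional logistic regression can be estimated almost without bias from $\tilde O(\sqrt d)$ samples.

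## 1. Introduction

Preference-based reinforcement learning (RL) aligns a policy with human comparisons, and DPO (Rafailov et al., 2023) does so by minimizing a logistic loss. In practice the comparisons are spread over many users. Each contributes a small dataset, and they do not want the same things.

Jiang (2026) studied this setting through two algorithms, FedDPO and DecDPO, and bounded how fast they approach stationary points of the pooled loss. Heterogeneity enters that analysis as an obstacle to optimization. The underlying question, which Jiang, Liu and Sarkar (2026) list as a central challenge, is whether the resulting model serves users whose preferences conflict.

***Why is minimizing the pooled loss not enough?*** Suppose three quarters of the users prefer one response with reward gap $1$, and the rest prefer the other with gap $6$. The second response has the higher average reward. The pooled loss favors the first, because $\frac34\tanh\frac12>\frac14\tanh3$. More data and better optimization cannot repair this.

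One could instead fit a model on each client and average the models. However, a local fit needs at least about $d$ comparisons, and its bias does not shrink as clients are added. It is therefore unclear whether many small datasets can be aggregated correctly.

**Contributions.** We show that they can, and we locate the threshold.

- **Debiasing from sublinear data.** From $n\gg\sqrt d$ comparisons, a client can estimate its reward vector with bias $\exp(-\Omega((n/\sqrt d)^{1/7}))$ and variance $O(d/n)$ (Theorem 5.1). The features need not be Gaussian or have independent coordinates.
- **Optimal aggregation (AvgDPO).** Averaging these estimates attains the minimax rate in one round (Theorem 5.2). Heterogeneity then costs only the unavoidable sampling term $\kappa^2/N$.
- **Lower bounds.** With $n\le d^{1/2-\eta}$ and polynomially many clients, no procedure can determine even the sign of the average preference for one binary attribute (Theorem 5.4).
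- **Decentralized AvgDPO.** The same rate holds on any connected graph after $O(\log N/(1-\rho))$ gossip steps, where $1-\rho$ is the spectral gap (Corollary 6.1).

For example, with $N=d^{10}$ clients the minimax squared error is $\Omega(1)$ at $n=d^{0.49}$ and $O(d^{-9.5})$ at $n=d^{0.51}$.

## 2. Related Work

**Preference-based RL with heterogeneous users.** The failure of pooling is known. Siththaranjan et al. (2024) relate it to the Borda rule. Gölz et al. (2025) quantify the resulting loss of average utility, and Shirali et al. (2025) study which annotator information permits consistent alignment.

Positive results typically restrict the population, for example to finitely many types (Chidambaram et al., 2024) or to a symmetric distribution (Aouad et al., 2025). Others learn individual rewards or user representations (Park et al., 2024; Koo et al., 2026). Fox et al. (2012) prove identification of random-coefficient logit models under support conditions. We give finite-sample rates for an arbitrary bounded population, in a regime where no individual reward can be learned.

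**Distributed estimation and bias reduction.** Bias that survives averaging is the incidental parameter problem of Neyman and Scott (1948). Corrections for panel data (Hahn and Newey, 2004) and for one-shot distributed estimation (Zhang et al., 2013) start from a consistent local estimate. So do the bootstrap chains of Koltchinskii (2022). In our setting this requires $n\gg d$.

The closest results in the sublinear regime are those of Kong and Valiant (2018). They estimate signal strength from $O(\sqrt d)$ samples, in isotropic linear models and in logistic models with Gaussian features. Chen et al. (2024) develop related moment methods for generalized linear models. Gaussian features reduce the problem to inverting a scalar function, whereas general features require inverting a nonlinear map on $\mathbb R^d$.

We use several classical ideas:

- U-statistics for bias removal (Hoeffding, 1948; Robins et al., 2008);
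- polynomial approximation and moment matching (Lepski et al., 1999; Tian et al., 2017);
- the second-moment method for detection (Ingster et al., 2010).

To our knowledge, the threshold for aggregation and the Schatten-norm argument of Section 4 are new.

## 3. Problem Formulation and Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The Schatten 4-norm of a matrix is $\|T\|_{S_4}=\|TT^\top\|_F^{1/2}$. Unless stated otherwise, constants $c,C,C_0,\ell_0$ depend only on $B$ and $K$ below.

**Policy parameterization.** A trajectory $\tau$ has features $\Phi(\tau)=\sum_h\phi(s_h,u_h)\in\mathbb R^d$. Transitions are deterministic, as in text generation. For a prompt $s$ we use the log-linear policy
$$\pi_\theta(\tau\mid s)\propto\pi_{\rm ref}(\tau\mid s)\exp(\langle\theta,\Phi(\tau)\rangle/\beta).$$

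**Preference data model.** A comparison of $\tau$ and $\tau'$ is recorded as $z=\Phi(\tau)-\Phi(\tau')$, together with a label $y\in\{\pm1\}$ that equals $1$ if $\tau$ wins. The law of $z$ is called the *design*.

The reward vectors $\theta_1,\dots,\theta_N$ are i.i.d. from an unknown population. Client $i$ holds $n$ comparisons. Their features are i.i.d. from the design, independently of the reward vectors, and their labels are conditionally independent with
$$\mathbb E[y\mid z,\theta_i]=g(\langle\theta_i,z\rangle),\qquad g(t)=\tanh(t/2).$$
This is the Bradley–Terry model. The DPO loss of client $i$ is $\mathcal L^i(\theta)=\mathbb E[\log(1+e^{-y\langle\theta,z\rangle})\mid\theta_i]$.

**Assumption 3.1 (Bounded rewards).** $\|\theta_i\|\le B$ almost surely. We write $\bar\theta=\mathbb E\theta_i$ and $\kappa^2=\mathbb E\|\theta_i-\bar\theta\|^2$.

**Assumption 3.2 (Sub-Gaussian design).** We have $\frac12I\preceq\mathbb Ezz^\top\preceq I$. For some $K\ge1$, we have $\|\langle u,z\rangle\|_q\le K\sqrt q\,\|u\|$ for all $u\in\mathbb R^d$ and $q\ge2$.

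The covariance condition fixes the coordinates, so that $B$ measures a user's root-mean-square reward gap. We first treat the design as known, since it is determined by the prompts and the policy that generated the responses. Corollary 5.3 removes this requirement.

**Performance metric.** The welfare $W(\pi)$ is the expected reward of a random user under $\pi$, minus $\beta\,\mathbb E_s\mathrm{KL}(\pi\|\pi_{\rm ref})$. It is maximized by $\pi_{\bar\theta}$, and
$$W(\pi_{\bar\theta})-W(\pi)=\beta\,\mathbb E_s\mathrm{KL}(\pi\|\pi_{\bar\theta}).$$
Suppose $\mathbb E_s\mathrm{Cov}_{\pi_\theta}(\Phi)\preceq LI$ for all $\|\theta\|\le B$. Then Taylor's theorem bounds the welfare gap of each such $\pi_\theta$ by $L\|\theta-\bar\theta\|^2/(2\beta)$. We therefore measure an estimate $\hat\theta$ by $\mathbb E\|\hat\theta-\bar\theta\|^2$.

**Federated and decentralized models.** In the federated model, clients send vectors to a server. In the decentralized model, they average with their neighbors through a symmetric doubly stochastic matrix $\Lambda$, with $\rho=\|\Lambda-\frac1N\mathbf 1\mathbf 1^\top\|<1$.

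## 4. Auxiliary Technical Quantities

**Moment map.** Let $M(\theta)=\mathbb E[z\,g(\langle\theta,z\rangle)]$ and $m_i=M(\theta_i)$. Then $2\nabla\mathcal L^i(\theta)=M(\theta)-m_i$.

Every comparison gives an unbiased estimate $w=yz$ of $m_i$, with $\mathrm{Cov}(w)\preceq I$. Every polynomial in $m_i$ of degree at most $n$ therefore has an unbiased estimate. Our task is to approximate $M^{-1}$ by a polynomial whose estimate has small variance.

**Curvature and polynomial link.** Put $B'=2B+1$. For a polynomial $P$, let $M_P(\theta)=\mathbb E[z\,P(\langle\theta,z\rangle)]$.

**Lemma 4.1.** There is a constant $\mu\in(0,1/4]$ such that $2\mu I\preceq DM(\theta)\preceq I/2$ for $\|\theta\|\le B'$. For every sufficiently large $\ell$, there is a polynomial $P=P_\ell$ of degree $k\le C\ell^2$ such that, for $\|\theta\|\le B'$ and all $l\ge0$,
$$\|M_P(\theta)-M(\theta)\|\le e^{-\ell},\qquad \mu I\preceq DM_P(\theta)\preceq I,\qquad \|P^{(l)}(\langle\theta,z\rangle)\|_4\le2\,l!.$$

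**Size of the noise.** The empirical mean of $w$ has error of length about $\sqrt{d/n}$. This is large when $n\ll d$, so a Taylor expansion in the Euclidean norm is useless. Measured by the Schatten 4-norm of the square root of its covariance, the same error has size at most $d^{1/4}/\sqrt n$. The next lemma shows that this smaller measure is preserved under composition.

**Lemma 4.2.** Let $T_1,\dots,T_l$ be matrices with $d$ rows, and let $f(z)\in L^4$. Define a matrix $T$ by
$$T(h_1\otimes\dots\otimes h_l)=\mathbb E\Big[z\,f(z)\prod_{a=1}^l\langle T_ah_a,z\rangle\Big].$$
Then $\|T\|_{S_4}\le\|f\|_4\,(2K\sqrt l)^l\prod_a\|T_a\|_{S_4}$.

Both lemmas are proved in Appendix A.

## 5. AvgDPO

Algorithm 1 runs gradient descent on the DPO loss symbolically, treating the moment vector $m$ as an indeterminate. Plain gradient descent would produce a polynomial of very high degree. We use it only for a rough inverse, which we then refine twice by truncated power series in an auxiliary variable $x$. Proofs for this section are in Appendices B and C.

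> **Algorithm 1: AvgDPO**
>
> **Input:** a precision parameter $\ell$.
>
> *Public polynomial inverse*
>
> 1. Set $\ell_3=\ell$, $\ell_2=2\log\ell_3$ and $\ell_1=2\log\ell_2$. Stage $a$ uses $P=P_{\ell_a}$, $E=\lceil(\ell_a+\log(B+1))/(2\mu)\rceil$ and $J=\lceil2\ell_a\rceil$.
> 2. Stage 1. From $G_0=0$, iterate $G_{t+1}=G_t-M_P(G_t)+m$. Set $F=G_E$.
> 3. Stages 2 and 3. From $G_0=F$, iterate
> $$G_{t+1}=G_t-M_P(G_t)+(1-x)M_P(F)+xm.$$
> Replace $F$ by the sum of the coefficients of $x^0,\dots,x^J$ in $G_E$.
>
> *Local estimate of client $i$*
>
> 4. Write $F(m)=\sum_jA_j(m^{\otimes j})$ with each $A_j$ symmetric. From the local vectors $w_a=y_az_a$, compute
> $$\hat\theta_i=\sum_j\binom nj^{-1}\sum_{I\subseteq[n],\,|I|=j}A_j\Big(\bigotimes_{a\in I}w_a\Big).$$
>
> *Server aggregation*
>
> 5. Output the projection $\hat\theta$ of $\frac1N\sum_i\hat\theta_i$ onto the ball of radius $B$.

**Theorem 5.1 (Local debiasing).** Let Assumption 3.2 hold, $\ell\ge\ell_0$ and $n\ge C_0\sqrt d\,\ell^7$. For every fixed $\theta_i$ with $\|\theta_i\|\le B$,
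$$\|\mathbb E\hat\theta_i-\theta_i\|\le Ce^{-\ell},\qquad \mathbb E\|\hat\theta_i-\mathbb E\hat\theta_i\|^2\le C\,\frac dn.$$

When $n\ll d$, a single $\hat\theta_i$ is mostly noise. That noise is centered almost exactly, so it cancels across clients even though their rewards differ.

**Theorem 5.2 (AvgDPO).** Let Assumptions 3.1 and 3.2 hold, and let $n\ge C\sqrt d\log^7(eN)$. For a suitable $\ell$, Algorithm 1 satisfies
$$\mathbb E\|\hat\theta-\bar\theta\|^2\le C\,\frac d{nN}+\frac{2\kappa^2}N.$$

Each client sends one vector in $\mathbb R^d$, once. The theorem also holds when clients have different designs, provided each builds $F$ from its own.

**Corollary 5.3 (Unknown design).** Suppose the common design is unknown apart from Assumption 3.2. Under the conditions of Theorem 5.2, error $C(d/(nN)+\kappa^2/N)$ is attainable after a preliminary round in which clients send unlabeled feature vectors.

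**With partial participation and staleness.** A client's message does not depend on any other message, so delays introduce no error. If only $S$ clients respond, chosen independently of their rewards and data, Theorem 5.2 holds with $S$ in place of $N$.

**Lower bounds.** The following results apply to every function of all clients' raw data. They therefore cover any number of rounds, any local computation and any network.

**Theorem 5.4 (The exponent 1/2 is optimal).** Let $z$ have independent coordinates, the first a uniform sign and the others standard Gaussian. This design satisfies Assumption 3.2 with $K=1$. For all $B,\eta,\gamma>0$ there is $c=c(B,\eta,\gamma)>0$ with the following property.

For all large $d$, there are two populations satisfying Assumption 3.1, with $\bar\theta=ce_1$ and $\bar\theta=-ce_1$. Whenever $n\le d^{1/2-\eta}$ and $N\le d^\gamma$, the laws of the full data under these populations have total variation distance $o(1)$. In particular, every estimator has $\mathbb E\|\hat\theta-\bar\theta\|^2\ge c^2/4$ under one of them.

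The obstruction applies to arbitrary policies. Give each prompt two responses with features $\pm z/2$, and take $\pi_{\rm ref}$ uniform. By Pinsker's inequality, the welfare gaps of any policy under the two populations sum to at least $\beta\tanh^2(c/(2\beta))$.

**Proposition 5.5 (The rate and the tail assumption).**

1. Fix a design satisfying Assumption 3.2 and a number $\kappa\le B$. The minimax error over populations satisfying Assumption 3.1 with variance at most $\kappa^2$ is at least $c\,(\min\{B^2,d/(nN)\}+\kappa^2/N)$.
2. Let $z$ be uniform on $\{\sqrt d\,e_1,\dots,\sqrt d\,e_d\}$. This design is isotropic but not uniformly sub-Gaussian. Its minimax error is bounded away from zero for $n\le d^{1-\eta}$ and $N\le d^\gamma$.

## 6. Decentralized AvgDPO

AvgDPO needs only an average, so the server can be replaced by gossip. Each node starts from $\hat\theta_i$, applies $R$ mixing steps with $\Lambda$, and projects onto the ball of radius $B$. Call the result $\hat\theta_i^R$.

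**Corollary 6.1.** Under the conditions of Theorem 5.2, if $R\ge\log N/(2(1-\rho))$, then
$$\frac1N\sum_i\mathbb E\|\hat\theta_i^R-\bar\theta\|^2\le C\Big(\frac d{nN}+\frac{\kappa^2}N\Big).$$

**Summary and Limitations.** For polynomially many clients, the worst-case threshold over sub-Gaussian designs is $n=d^{1/2+o(1)}$. Several limitations remain.

- The logarithmic factors at the threshold are not determined, and the constants can be exponential in $K^2B$.
- A direct implementation of Algorithm 1 takes quasi-polynomial time, given the moments of the design. We do not prove that polynomial time suffices.
- Rewards are linear and comparisons are offline. For horizons above one, our policy is normalized over whole trajectories, unlike the per-step softmax of Jiang (2026).
- The results are theoretical, and we report no experiments.

## 7. Conclusion

Whether conflicting preferences can be averaged correctly depends on how many comparisons each user supplies. Well below $\sqrt d$, polynomially many users may fail to reveal which response is better on average. Slightly above $\sqrt d$, one message per user attains the optimal rate, although no individual's preferences can yet be learned.

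## Impact Statement

These results can inform how an annotation budget is divided among users. Average reward is only one social objective, and it treats response consistency as a measure of preference strength. AvgDPO has no formal privacy guarantee and no protection against strategic clients.

## Appendix A. Derivation of Auxiliary Technical Quantities

**Proof of Lemma 4.1.** Fix $\|\theta\|\le B'$ and put $X=\langle\theta,z\rangle$.

*Curvature.* We have $DM(\theta)=\mathbb E[g'(X)zz^\top]\preceq I/2$. Let $t_0=16K^2B'$. For a unit vector $u$, the Cauchy–Schwarz and Chebyshev inequalities give
$$\mathbb E[\langle u,z\rangle^2\mathbf 1_{|X|>t_0}]\le4K^2B'/t_0=1/4.$$
Hence $DM(\theta)\succeq g'(t_0)I/4$, and we take $\mu=g'(t_0)/8$.

*Approximation.* By Assumption 3.2 there is a constant $v\ge1$ with $\mathbb Ee^{X^2/v}\le2$. Let $A=100v\ell$ and $k=\lceil2A\ell\rceil$. Let $P$ be the Chebyshev series of $g$ on $[-A,A]$, truncated at degree $k$.

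The function $g$ is analytic and bounded on the strip $|\mathrm{Im}\,t|\le3$. This strip contains the Bernstein ellipse of $[-A,A]$ with parameter $e^{2.5/A}$, so the $j$-th Chebyshev coefficient is at most $Ce^{-2.5j/A}$ in absolute value.

Suppose $|\mathrm{Re}\,t|\le A/2$ and $|\mathrm{Im}\,t|\le1$. Integrating the derivative of $\arccos$ vertically gives $|\mathrm{Im}\arccos(t/A)|\le1.2/A$. The $j$-th Chebyshev polynomial at $t/A$ therefore has modulus at most $e^{1.2j/A}$. At an arbitrary complex $t$, its modulus is at most $(1+2|t|/A)^j$.

For real $t$, put $e(t)=\sup_{|\zeta|\le1}|(P-g)(t+\zeta)|$. Since $|g|\le1$ on $|\mathrm{Im}\,t|\le1$, these bounds give
$$e(t)\le CAe^{-2\ell}\quad\text{if }|t|\le A/2-1,\qquad e(t)\le CAe^{5\ell(|t|+1)}\quad\text{for all }t.$$
By Hölder's inequality,
$$\|e(X)\mathbf 1_{|X|>A/2-1}\|_4\le\|e(X)\|_8\,\Pr(|X|>A/2-1)^{1/8}\le CA\exp\Big(5\ell+50v\ell^2-\frac{(A/2-1)^2}{8v}\Big).$$
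Thus $\|e(X)\|_4\le e^{-\ell}$ for large $\ell$.

Cauchy's estimate gives $|(P-g)^{(l)}(t)|\le l!\,e(t)$ and $|g^{(l)}(t)|\le l!$. This proves the bound on $P^{(l)}$. By Cauchy–Schwarz, it also gives $\|M_P(\theta)-M(\theta)\|\le e^{-\ell}$ and $\|DM_P(\theta)-DM(\theta)\|\le4K^2e^{-\ell}\le\mu$. ∎

**Proof of Lemma 4.2.** Let $z'$ be an independent copy of $z$, and put $C_a=T_aT_a^\top$. Then
$$TT^\top=\mathbb E[zz'^\top Y],\qquad Y=f(z)f(z')\prod_az^\top C_az'.$$
Every matrix $U$ satisfies $\mathbb E(z^\top Uz')^2\le\|U\|_F^2$. By duality and Hölder's inequality,
$$\|TT^\top\|_F\le\|Y\|_2\le\|f\|_4^2\prod_a\|z^\top C_az'\|_{4l}.$$
Now condition on $z'$, and then apply Minkowski's inequality to the squared coordinates of $C_az'$. For $q\ge2$ this gives
$$\|z^\top C_az'\|_q\le K\sqrt q\,\big\|\|C_az'\|\big\|_q\le K^2q\,\|C_a\|_F.$$
Substitute $q=4l$ and take square roots. ∎

## Appendix B. Auxiliary Technical Lemmas and Missing Proofs of AvgDPO

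Consider a polynomial map $G(\xi,x)=\sum_{j,p}G_{j,p}(\xi^{\otimes j})x^p$ from $\mathbb R^d\times\mathbb R$ to $\mathbb R^d$. Each $G_{j,p}$ is symmetric in its $j$ arguments and is viewed as a $d\times d^j$ matrix. For $\omega>0$, define the seminorm
$$[G]_\omega=\sum_{(j,p)\ne(0,0)}\|G_{j,p}\|_{S_4}\,(\omega d^{-1/4})^j\,2^p.$$
For a constant matrix $U$, it satisfies
$$[\xi]_\omega=\omega,\qquad [UG]_\omega\le\|U\|\,[G]_\omega,\qquad [xG]_\omega=2[G]_\omega+2\|G(0,0)\|.$$

**Lemma B.1 (Stability).** There is a constant $c_1\in(0,1]$ such that the following holds for large $\ell$, $P=P_\ell$, every $\omega>0$ and every $b\le c_1/\ell$.

1. If $\vartheta=G(0,0)$ has norm at most $B'$ and $[G]_\omega\le b$, then $[M_P(G)-DM_P(\vartheta)G]_\omega\le\mu b/2$. In particular, $[M_P(G)]_\omega\le2b$.
2. Let $G_{t+1}=G_t-M_P(G_t)+V$, with $\|G_t(0,0)\|\le B'$ for all $t$. If $[G_0]_\omega\le b$ and $[V]_\omega\le\mu b/2$, then $[G_t]_\omega\le b$ for all $t$.

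*Proof.* Up to an additive constant, the map in part 1 equals
$$\sum_{l=2}^k\mathbb E\Big[z\,\frac{P^{(l)}(\langle\vartheta,z\rangle)}{l!}\,\langle G-\vartheta,z\rangle^l\Big].$$
Expand each factor $G-\vartheta$ into its coefficients and apply Lemma 4.2 to every product. Symmetrizing a coefficient multiplies it on the right by an orthogonal projection, which cannot increase its Schatten norm.

By Lemma 4.1, the seminorm is therefore at most $2\sum_{l=2}^k(2K\sqrt l\,b)^l$. Since $k\le C\ell^2$, a small $c_1$ ensures $2K\sqrt k\,b\le1/2$. The sum is then at most $48K^2b^2$, which is at most $\mu b/2$ for small $c_1$.

Part 2 follows by induction. Since $\|I-DM_P\|\le1-\mu$ on the ball of radius $B'$,
$$[G_{t+1}]_\omega\le(1-\mu)b+\mu b/2+\mu b/2=b.\qquad∎$$

**Lemma B.2 (Convergence).** Let $\|\theta\|\le B$ and $m=M(\theta)$. Take $P$ and $E$ as in a stage with large parameter $\ell$. If $\|\vartheta_0-\theta\|\le B+1$, the iterates $\vartheta_{t+1}=\vartheta_t-M_P(\vartheta_t)+m$ satisfy $\|\vartheta_t\|\le B'$ and $\|\vartheta_E-\theta\|\le e^{-\ell}/\mu$.

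*Proof.* While $\|\vartheta_t-\theta\|\le B+1$, Lemma 4.1 gives
$$\|\vartheta_{t+1}-\theta\|\le(1-2\mu)\|\vartheta_t-\theta\|+e^{-\ell}.$$
The condition persists because $e^{-\ell}\le2\mu$. After $E$ steps the error is at most $e^{-\ell}+e^{-\ell}/(2\mu)$. ∎

Call a polynomial map $F$ *$(\varepsilon,D,\Gamma,\omega)$-good* if it has degree at most $D$ and, for every $\|\theta\|\le B$ and $m=M(\theta)$,
$$\|F(m)-\theta\|\le\varepsilon,\qquad[F(m+\xi)]_\omega\le\Gamma\omega.$$
A good map remains good when $\omega$ is decreased, because $[F(m+\xi)]_\omega/\omega$ is nondecreasing in $\omega$.

**Lemma B.3 (Refinement).** Let $\ell$ be large, let $\Gamma,D\ge1$, and put $\omega=\mu c_1/(24\Gamma\ell)$. Suppose that $F$ is $(\omega,D,\Gamma,\omega)$-good and $e^{-\ell}\le\omega$. Then one stage of Step 3 with parameter $\ell$ returns a map $F^+$ that is $(2e^{-\ell}/\mu,\ C\ell^4D,\ 24\Gamma/\mu,\ \omega)$-good.

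*Proof.* *Seminorm.* Substitute $m+\xi$ for the indeterminate. At $x=0$ every iterate equals $F$, so $G_t(0,0)=F(m)$ has norm at most $B'$. The iteration has the form in Lemma B.1, with
$$V=M_P(F)+x\,\big(m+\xi-M_P(F)\big).$$
Part 1 of that lemma gives $[M_P(F)]_\omega\le2\Gamma\omega$. Also $\|m-M_P(F(m))\|\le\omega/2+e^{-\ell}\le2\omega$. Hence
$$[V]_\omega\le2\Gamma\omega+2(\omega+2\Gamma\omega)+4\omega\le12\Gamma\omega.$$
Part 2, with $b=24\Gamma\omega/\mu=c_1/\ell$, gives $[G_E]_\omega\le b$. Deleting powers of $x$ and setting $x=1$ cannot increase the seminorm, so $[F^+]_\omega\le b$.

*Accuracy.* Because of the weights $2^p$,
$$\|G_E(0,1)-F^+(m)\|\le2^{-J}b\le e^{-\ell}.$$
At $(\xi,x)=(0,1)$ the iteration is that of Lemma B.2, so $\|G_E(0,1)-\theta\|\le e^{-\ell}/\mu$.

*Degree.* Treat $m$ as the indeterminate again. The difference $U_t=G_t-F$ has no $x^0$ term, and
$$U_{t+1}=U_t-\sum_{l=1}^k\mathbb E\Big[z\,\frac{P^{(l)}(\langle F,z\rangle)}{l!}\langle U_t,z\rangle^l\Big]+x\,(m-M_P(F)).$$
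We claim that the coefficient of $x^p$ in $U_t$ has degree at most $ptkD$ in $m$. This holds for $U_0=0$. If it holds at time $t$, every contribution to $x^p$ on the right has degree at most $kD+ptkD\le p(t+1)kD$. Therefore $\deg F^+\le JEkD\le C\ell^4D$. ∎

**Lemma B.4.** For $\ell\ge\ell_0$, the final map of Algorithm 1 is $(Ce^{-\ell},\ \ell^5,\ C,\ c/\ell)$-good.

*Proof.* Apply Lemma B.2, and Lemma B.1 with $V=m+\xi$. They show that Stage 1 returns a map that is
$$\big(e^{-\ell_1}/\mu,\ \exp(C\ell_1\log\ell_1),\ 2/\mu,\ \mu c_1/(2\ell_1)\big)\text{-good},$$
where the degree bound is $k^E$.

Since $e^{-\ell_1}=\ell_2^{-2}$ and $e^{-\ell_2}=\ell_3^{-2}$, the hypotheses of Lemma B.3 hold at Stages 2 and 3 once $\ell$ is large. The final degree is at most $\exp(C\ell_1\log\ell_1)\cdot C\ell_2^4\cdot C\ell^4$, which is at most $\ell^5$ for large $\ell$. ∎

**Proof of Theorem 5.1.** Let $D,\Gamma,\omega$ be the parameters in Lemma B.4. Choose $C_0$ so that $n\ge2D\sqrt d/\omega^2$. In particular, $n\ge D$.

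Put $m=m_i$ and write $F(m+\xi)=\sum_jF_j(\xi^{\otimes j})$ with each $F_j$ symmetric. Then
$$\hat\theta_i=F(m)+\sum_{j=1}^D\binom nj^{-1}\sum_{|I|=j}F_j\Big(\bigotimes_{a\in I}(w_a-m)\Big).$$
Indeed, both sides are symmetric in $w_1,\dots,w_n$ and affine in each argument. Both equal $F(w)$ when all arguments equal $w$, so they agree by polarization.

It follows that $\mathbb E\hat\theta_i=F(m)$, which proves the bias bound.

The terms for different sets $I$ are orthogonal in $L^2$. Since $\mathrm{Cov}(w)\preceq I$ and $F_j$ has rank at most $d$, each term $F_j(\cdot)$ has second moment at most
$$\|F_j\|_F^2\le\sqrt d\,\|F_j\|_{S_4}^2\le\sqrt d\,\Gamma^2\omega^2\,(\sqrt d/\omega^2)^j.$$
Using $\binom nj^{-1}\le(j/n)^j$, we obtain
$$\mathbb E\|\hat\theta_i-F(m)\|^2\le\Gamma^2\,\frac dn\sum_{j=1}^Dj\Big(\frac{j\sqrt d}{n\omega^2}\Big)^{j-1}\le4\Gamma^2\,\frac dn.\qquad∎$$

This proof uses only that the $w_a$ are i.i.d., with mean $M(\theta_i)$ and covariance at most $I$.

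**Proof of Theorem 5.2.** Let $\ell_*=(n/(C_0\sqrt d))^{1/7}$ and $\ell=\min\{\ell_*,\ \ell_0+\log(nN)\}$. The hypothesis on $n$ gives $\ell_*\ge\max\{\ell_0,\log N\}$. Also $e^{-\ell_*}\le7!/\ell_*^7\le Cd/n$. For either value of $\ell$, therefore, $e^{-2\ell}\le Cd/(nN)$.

Write $\hat\theta_i=\theta_i+b_i+\zeta_i$, where $b_i$ is the bias given $\theta_i$. Conditionally on the reward vectors, the $\zeta_i$ are independent and centered. By Theorem 5.1,
$$\mathbb E\Big\|\frac1N\sum_i\hat\theta_i-\bar\theta\Big\|^2\le\frac{2\kappa^2}N+Ce^{-2\ell}+\frac{Cd}{nN}.$$
Projection onto the ball does not increase the error. ∎

**Proof of Corollary 5.3.** Reserve the features of the first $\lfloor n/2\rfloor$ comparisons of each client, giving $n'=N\lfloor n/2\rfloor$ points. If $n'<d$, the output $0$ suffices. Otherwise, let $\tilde M$ be the moment map of the empirical distribution of these points.

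For $\|u\|\le1$ and $\|\theta\|\le B$, consider the variables $\langle u,z\rangle g(\langle\theta,z\rangle)$. Their increments have sub-exponential norm at most $C$ times the Euclidean distance between the indices $(u,\theta)$. By Bernstein's inequality, the centered empirical process at two indices a distance $r$ apart differs by more than $Cr(\sqrt{t/n'}+t/n')$ with probability at most $2e^{-t}$.

For a process with such increments on a bounded subset of $\mathbb R^{2d}$, vanishing at one index, chaining bounds the $L^2$ norm of the supremum by $C(\sqrt{d/n'}+d/n')$ (Dirksen, 2015, Theorem 3.5). Thus
$$\mathbb E\sup_{\|\theta\|\le B}\|\tilde M(\theta)-M(\theta)\|^2\le Cd/n'.$$

Among designs satisfying Assumption 3.2, choose one whose moment map $M^\circ$ minimizes the uniform distance to $\tilde M$ on this ball, up to an additive $\sqrt{d/n'}$. Then $\Delta=\sup_{\|\theta\|\le B}\|M^\circ(\theta)-M(\theta)\|$ satisfies $\mathbb E\Delta^2\le Cd/n'$.

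Run Algorithm 1 on the remaining comparisons, with the chosen design and with $B+1$ in place of $B$. The event $\Delta\ge\mu$ contributes at most $C\,\mathbb E\Delta^2$ to the error, because the output is bounded.

Suppose $\Delta<\mu$. The map $M^\circ-m_i$ is the gradient of a function that is $2\mu$-strongly convex on the unit ball around $\theta_i$. Its minimizer $\theta_i'$ on that ball satisfies $\|\theta_i'-\theta_i\|\le\Delta/(2\mu)<1$. It is therefore interior, and $M^\circ(\theta_i')=m_i$. Conditionally on the reserved features, Theorem 5.1 applies with target $\theta_i'$. The proof of Theorem 5.2 then goes through with an additional error $C\Delta^2$. ∎

**Proof of Corollary 6.1.** Gossip preserves the average of the local estimates. It multiplies their mean squared deviation from that average by at most $\rho^{2R}\le1/N$. Initially, the expectation of this deviation is at most $\mathbb E\|\hat\theta_1-\bar\theta\|^2\le C(d/n+\kappa^2)$. Add the error of the average from the proof of Theorem 5.2. ∎

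## Appendix C. Missing Proofs of the Lower Bounds

**Proof of Theorem 5.4.** The even moments of every linear form in $z$ are at most those of a Gaussian with the same variance. This gives Assumption 3.2 with $K=1$.

*Users who agree on the visible attribute.* Let $Z$ be standard Gaussian, and put $h(a,r)=\mathbb Eg(a+rZ)$. Since $g$ is bounded, writing $h$ as an integral against the Gaussian density shows that it is real-analytic for $r>0$. It increases from $-1$ to $1$ in $a$, with positive derivative.

Put $h_0=h(B/2,B/2)\in(0,1)$, and define $a(r)>0$ by $h(a(r),r)=h_0$. By the implicit function theorem, $a$ is analytic on $(0,\infty)$. It is unbounded, because $h(A,r)\to0$ as $r\to\infty$ for every fixed $A$.

Choose a compact interval $\mathcal I$ around $B/2$ on which $a(r)^2+r^2\le B^2$. Expand
$$g(a(r)+rZ)=h_0+\sum_{j\ge1}c_j(r)H_j(Z)$$
in orthonormal Hermite polynomials. Each $c_j$ is analytic on $(0,\infty)$, and $\sum_jc_j(r)^2\le1-h_0^2$.

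*Moment matching.* Fix an integer $k>2\gamma/\eta$. Let $\mathcal V$ be the span of the products $c_{j_1}\cdots c_{j_p}$ with $j_1+\dots+j_p<k$, including the empty product $1$. This is a finite-dimensional space of bounded analytic functions on $(0,\infty)$.

Since $a$ is analytic and unbounded, it does not agree on $\mathcal I$ with any member of $\mathcal V$. Some finitely supported signed measure on $\mathcal I$ therefore annihilates $\mathcal V$ but not $a$. Its total mass is zero. After scaling, it has the form $\nu_+-\nu_-$ for probability measures $\nu_\pm$, with
$$\int a\,d(\nu_+-\nu_-)=2c>0.$$
These measures do not depend on $d$.

*Indistinguishability.* Let $Q_\pm$ be the law of one client's data when its reward vector is $(a(r),ru)$, with $r\sim\nu_\pm$ and $u$ uniform on the unit sphere of $\mathbb R^{d-1}$. As a reference, let $Q$ be the law of $n$ independent comparisons with the same design and $\mathbb E[y\mid z]=h_0z_1$.

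For sign variables with means $p$ and $p'$, the likelihood ratios relative to a sign variable with mean $q$ have inner product $1+(p-q)(p'-q)/(1-q^2)$. Consider two users $(r,u)$ and $(r',u')$, and put $t=\langle u,u'\rangle$. By Hermite orthogonality, the likelihood ratios of their datasets have inner product $(1+\Psi(t))^n$ in $L^2(Q)$, where
$$\Psi(t)=\frac1{1-h_0^2}\sum_{j\ge1}c_j(r)c_j(r')\,t^j.$$
For complex $|t|\le1$ we have $|\Psi(t)|\le|t|$.

Write $(1+\Psi(t))^n=\sum_lA_l(r,r')t^l$. For $l<k$, the function $A_l(\cdot,r')$ belongs to $\mathcal V$, so it integrates to zero against $\nu_+-\nu_-$.

Cauchy's estimate on $|t|=1/n$ gives $|A_l|\le en^l$. If $n|t|\le1/2$, we bound the terms with $l\ge k$ by a geometric series. Otherwise, we subtract the first $k$ terms from the whole sum, whose modulus is at most $e^{n|t|}$. In both cases,
$$\Big|\sum_{l\ge k}A_lt^l\Big|\le C_k\,(n|t|)^k\,e^{n|t|}.$$
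The variable $\sqrt d\,t$ is sub-Gaussian with an absolute constant, and $n\le\sqrt d$. Therefore
$$\Big\|\frac{dQ_+}{dQ}-\frac{dQ_-}{dQ}\Big\|_{L^2(Q)}^2\le C_k\Big(\frac n{\sqrt d}\Big)^k,\qquad \mathrm{TV}(Q_+,Q_-)\le C_k\,d^{-\eta k/2}.$$

*The two populations.* In the first population, half of the users have reward vector $(a(r),ru)$ with $r\sim\nu_+$. The other half have $(-a(r),ru)$ with $r\sim\nu_-$. The second population exchanges $\nu_+$ and $\nu_-$. The two means are $ce_1$ and $-ce_1$.

Negating $a(r)$ corresponds to negating $z_1$ in the data, which preserves total variation distance. The laws of the full data of $N$ clients are therefore within $C_kd^{\gamma-\eta k/2}=o(1)$.

Under one of the populations, the first coordinate of any estimator consequently fails to have the correct sign with probability at least $1/2-o(1)$. On that event its error is at least $c$. ∎

**Proof of Proposition 5.5.** *Part 1.* For identical clients, the Kullback–Leibler divergence between the data laws under $\theta$ and $\theta'$ is at most $nN\|\theta-\theta'\|^2/8$. Assouad's lemma on the cube $\{\pm b\}^d$, with $b^2=\min\{B^2/d,\ 1/(nN)\}$, gives the first term.

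For the second term, take two populations on $\{\pm\kappa e_1\}$ that give $\kappa e_1$ probability $(1\pm1/(4\sqrt N))/2$. Their means differ by $\kappa/(2\sqrt N)$. Even if all $\theta_i$ are revealed, the divergence between the two samples is below $1/4$. Le Cam's two-point bound gives $c\kappa^2/N$.

*Part 2.* Fix $k$ with $\eta(k+1)>1+\gamma$. The identity function is analytic and unbounded on $\mathbb R$, so it is not a polynomial in $g$ on $[-B,B]$. As above, there are probability measures $\nu_\pm$ on $[-B,B]$ with different means and with equal values of $\int g^j\,d\nu_\pm$ for all $j\le k$.

Draw the coordinates of $\sqrt d\,\theta_i$ independently from $\nu_+$, or independently from $\nu_-$. The two population means are a constant distance apart.

Given the features, the labels have the same law under both populations unless some client sees one coordinate more than $k$ times. This event has probability at most $Nn^{k+1}/d^k=o(1)$. Le Cam's bound completes the proof. ∎
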